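# Continuous and Stable Deep Network Approximation for Families of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ approximate the unit ball of $C^s([0,1]^d)$ with error $\mathcal O((N^2L^2\log 2N)^{-s/d})$, but not with weights that depend continuously on the target. This paper determines the families of targets on which continuous weights do attain this error. They are exactly the compact families whose Urysohn widths satisfy $u_m=\mathcal O(m^{-2s/d})$. At a given network size, every family of dimension at most $N^2L$ qualifies. We then show that Lipschitz dependence has a different cost. For Lipschitz families with $m\le L$ parameters, the optimal error of approximants with Lipschitz constant $\mathcal O(\gamma)$ is $(N^2L^2\min\{1,\gamma^2/m\})^{-s/d}$, up to logarithmic factors. Thus continuity requires the number of weights to exceed the dimension of the family, whereas stability requires the depth to exceed it. All estimates hold for arbitrary $N,L\in\mathbb N^+$.

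## 1 Introduction

Deep ReLU feed-forward neural networks (FNNs) approximate smooth functions better than their parameter count suggests. A network of width $N$ and depth $L$ has about $N^2L$ weights, yet its error is that of a classical method with about $N^2L^2$ coefficients [10]. This *super-convergence* is obtained by rounding the coefficients and packing many of them into each weight. The weights therefore jump when the target moves.

In many applications the target does move: it depends on time, on a shape, or on the coefficients of an equation. This leads to two questions. How large can a family of targets be if super-convergent networks are to follow it continuously? How much faster than the target must the approximant then move?

### 1.1 Main results

Let $C^s_u$ be the set of $f\in C^s([0,1]^d)$ whose partial derivatives of order at most $s$ are bounded by $1$, where $s\in\mathbb N^+$. We give it the uniform norm $\|\cdot\|_\infty$ and write $\log=\log_2$. Let $\phi_\theta$ be the function implemented by the FNN with $L$ hidden layers of $N$ neurons and weight vector $\theta\in\mathbb R^W$, biases included. Here $W\le (d+3)N^2L$. For a compact family $F\subseteq C^s_u$, define
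$$
E(F;N,L):=\inf_{\theta:F\to\mathbb R^W\text{ continuous}}\ \sup_{f\in F}\|\phi_{\theta(f)}-f\|_\infty .
$$
The *Urysohn width* $u_m(F)$ is the infimum of all $u$ such that $F$ has a finite open cover by sets of diameter at most $u$ in which no point lies in more than $m+1$ sets. It vanishes exactly when the covering dimension $\dim F$ is at most $m$.

**Theorem 1.1.** *There is $C=C(s,d)$ such that, for every compact $F\subseteq C^s_u$ and all $N,L\in\mathbb N^+$,*
$$
E(F;CN,CL)\le u_{N^2L}(F)+C\,(N^2L^2\log 2N)^{-s/d}
\qquad\text{and}\qquad
E(F;N,L)\ge \tfrac12u_W(F).
$$

The lower bound is classical. The upper bound says that it is the only obstruction to continuous super-convergence.

**Corollary 1.2.** *Let $F\subseteq C^s_u$ be compact.*

1. *If $\dim F\le N^2L$, then $E(F;CN,CL)\le C(N^2L^2\log 2N)^{-s/d}$ with $C=C(s,d)$.*
2. *This inequality holds for all $N,L\in\mathbb N^+$, with some $C$ depending on $F$, if and only if $u_m(F)=\mathcal O(m^{-2s/d})$.*

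For the second question, call $(f_t)_{t\in[-1,1]^m}\subseteq C^s_u$ a *Lipschitz family with $m$ parameters* if $\|f_t-f_{t'}\|_\infty\le\|t-t'\|_2$. Call approximants $(\phi_t)$ *$\gamma$-stable* if
$$\|\phi_t-\phi_{t'}\|_\infty\le\gamma\|t-t'\|_2\quad\text{for all }t,t'\in[-1,1]^m.$$

**Theorem 1.3.** *There are $C,c>0$, depending only on $s$ and $d$, with the following property. Let $N,L,m\in\mathbb N^+$ with $m\le L$, let $\gamma\ge1$, and set*
$$\nu:=N^2L^2\min\{1,\gamma^2/m\}.$$

1. *Every Lipschitz family with $m$ parameters has $C\gamma$-stable approximants of width $CN$ and depth $CL$, with weights continuous in $t$, such that*
$$\sup_t\|\phi_t-f_t\|_\infty\le C\big(\nu/\log (2NL)\big)^{-s/d}.$$
2. *There is a Lipschitz family with $m$ parameters such that all $\gamma$-stable approximants of width $N$ and depth $L$, with continuous weights or not, satisfy*
$$\sup_t\|\phi_t-f_t\|_\infty\ge c\big(\nu\log (2NL)\big)^{-s/d}.$$

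So the full rate requires a Lipschitz constant of order $\sqrt m$, and this suffices, up to logarithmic factors.

### 1.2 Contributions and related work

The contributions are as follows.

1. **Continuous super-convergence.** Corollary 1.2 characterizes the families on which continuity costs only a constant factor. Lu, Shen, Yang, and Zhang [10, Section 1.3] asked whether continuous selection might be possible for many functions of practical interest. The corollary gives an exact criterion.
2. **The cost of stability.** Theorem 1.3 gives nearly matching bounds in $N$, $L$, $m$, and $\gamma$ simultaneously. Its lower bound counts the directions in which network outputs can move. It applies to families for which neither dimension nor VC-dimension obstructs the full rate.
3. **Continuous bit extraction.** Theorem 2.1 stores $N^2L^2\log 2N$ digits so that any $N^2L$ of them can change at once, with exact decoding throughout.

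The rate $(NL)^{-2s/d}$ was proved with logarithmic overhead in [10]. Fixed-width results appear in [12, 14, 15]. The overhead was removed in [13], and Nagler [11] obtained $(N^2L^2\log N)^{-s/d}$. All these constructions select the weights discontinuously. On the whole ball this is unavoidable, by the theorem of DeVore, Howard, and Micchelli [6]; see also [14, 15].

| paper | targets | requirement | order of the error |
|---|---|---|---|
| [11] | $C^s_u$ | none | $(N^2L^2\log 2N)^{-s/d}$ |
| [6] | $C^s_u$ | continuous weights | at least $(N^2L)^{-s/d}$ |
| this paper | $\dim F\le N^2L$ | continuous weights | $(N^2L^2\log 2N)^{-s/d}$ |
| this paper | $m\le L$ parameters | $\mathcal O(\gamma)$-stable | $\nu^{-s/d}$, up to logarithms |

The relation between continuous parametrizations and topological widths is treated in [7]. There the decoder is an arbitrary continuous map, whereas here it must be a small ReLU FNN. The stable widths of [5] require both the encoder and the decoder to be Lipschitz. Stability in our sense constrains only their composition.

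Several ingredients come from earlier work.

- Bit extraction is due to [3].
- Removing a trifling region by a median of shifted copies is due to [10].
- Storing $s$-th differences of a flattened array, and decoding them segment by segment, is the method of [11].
- Choosing knots by equidistribution is classical in free-knot approximation; compare [6].
- Our rounding step is a simple form of the Federer–Fleming projection. Related uses of shifted grids appear in [9].
- The exchange of $m/\gamma^2$ stored numbers for distortion $\gamma$ is familiar from the approximation of convex bodies by polytopes [4].

### 1.3 Discussion

**Additive versus multiplicative cost.** On an $m$-dimensional family, one can obtain continuous weights by blending $m+1$ networks with a partition of unity. Each network then receives depth $L/(m+1)$, and the gain over $(N^2L)^{-s/d}$ is essentially lost at $m\approx\sqrt L$. Corollary 1.2 keeps the full gain up to $m=N^2L$. This threshold has the right order, since some family of dimension $W+1$ allows no gain at all (Section 2.3).

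**Continuity versus stability.** A Lipschitz family with $m$ parameters has Hausdorff dimension, and hence covering dimension, at most $m$ [8]. So Corollary 1.2 applies to it whenever $m\le N^2L$. In contrast, fix $\gamma$ and let $m\ge L$. Applying Theorem 1.3 to a family that uses only $L$ of the parameters gives the lower bound $c_\gamma(N^2L\log (2NL))^{-s/d}$. Up to the logarithm, this is the error obtained by storing one sample in each weight. Thus stable super-convergence needs depth larger than $m$, however wide the network is.

**Organization.** Section 2 derives the upper bounds from two point fitting theorems and proves the lower bounds. The two theorems are proved in Sections 3 and 4, and three supporting propositions in Section 5. Section 6 concludes the paper.

## 2 Approximation of families of smooth functions

### 2.1 Notation

- Constants $C,c>0$ may change from line to line. They depend only on $s$ and $d$, and on $Q$ in Theorem 2.1. Constants multiplying a width or a depth are integers.
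- We write $\sigma(x)=\max\{x,0\}$, $\Delta z_i=z_{i+1}-z_i$, and $\operatorname{mid}$ for the median of three numbers. Medians of a fixed number of inputs are implemented by FNNs of fixed size.
- The *gate* $\Gamma_H(y,e):=\sigma(y-He)-\sigma(-y-He)$ equals $y$ if $e=0$. It equals $0$ if $e\ge1$ and $|y|\le H$. It acts on vectors entrywise.
- A network is *continuous in* some data if its architecture is fixed and its weights are continuous functions of the data. Sums, compositions, and parallel copies preserve this property. Values are carried across layers by $y=\sigma(y)-\sigma(-y)$.
- A hypothesis such as $M\le N^2L$ may be relaxed by a constant factor, on replacing $N,L$ by $CN,CL$. We do so without further comment.

### 2.2 Proofs of the upper bounds

The first point fitting theorem recovers a sequence exactly when most of its $s$-th differences are integers. The exceptions are flagged by *marks* $w_i$.

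**Theorem 2.1.** *Let $s,Q,N,L,n\in\mathbb N^+$ with $n\le N^2L^2\log 2N$. Consider all pairs $(z,w)\in\mathbb R^{n+s}\times[0,1]^n$, indexed from $0$, whose digits $v_i:=\Delta^sz_i$ satisfy*
$$|v_i|\le Q,\qquad w_i=1\text{ whenever }v_i\notin\mathbb Z,\qquad \sum_{i=0}^{n-1}w_i\le N^2L.$$
*Set $R=4Q+1$ and $X_j=\sum_{i=j}^{n-1}v_iR^{j-i}$. There is an FNN of width $CN$ and depth $CL$, continuous in $(z,w)$, that maps $j$ to $(z_j,X_j)$ for $j=0,\dots,n-1$.*

The second fits values that depend on a parameter, while controlling the Lipschitz constant.

**Theorem 2.2.** *Let $k\le m\le L$ be positive integers and $\varepsilon\in(0,1]$. Set $r=\lceil m/k\rceil$ and $\ell=\log(2m/\varepsilon)$, and assume $r\ell\le L$ and $nr\ell\le N^2L^2$. Let $a_0,\dots,a_{n-1}:[-1,1]^m\to[-1,1]$ be $1$-Lipschitz for $\|\cdot\|_2$. There is an FNN $\psi_t$ of width $CN$ and depth $CL$, continuous in $t$, such that for each $j$ the function $t\mapsto\psi_t(j)$ is $2\sqrt k$-Lipschitz and uniformly within $\varepsilon$ of $a_j$.*

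We also need three propositions. The first passes between functions and sequences.

**Proposition 2.3.** *There is $C_0=C_0(s,d)\ge1$ with the following property. Let $K\le N^3L^2$ be a positive integer and $n=(3K+s)^d$. There are a linear map $a:C^s([0,1]^d)\to\mathbb R^n$ and a map $\mathcal S:[-C_0-1,C_0+1]^n\to C([0,1]^d)$ such that:*

1. *$\|a(f)\|_\infty\le C_0\|f\|_\infty$. If $f\in C^s_u$ and $a_i(f):=0$ for $i\ge n$, then $|\Delta^sa_i(f)|\le C_0K^{-s}$ for all $i$.*
2. *$\|\mathcal Sa(f)-f\|_\infty\le CK^{-s}$ for $f\in C^s_u$, and $\|\mathcal Sy-\mathcal Sy'\|_\infty\le C\|y-y'\|_\infty$.*
3. *If an FNN $\psi$ of width $N'$ and depth $L'$ satisfies $\psi(j)=y_j$ for all $j$, then $\mathcal Sy$ is implemented by an FNN of width $C(N+N')$ and depth $C(L+L')$, continuous in the weights of $\psi$.*

The second is a lookup table with movable thresholds. It is a continuous counterpart of [10, Lemmas 5.4 and 5.5].

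**Proposition 2.4.** *Let $M\le N^2L$ and $\delta>0$. Given $y_0,\dots,y_{M-1}\in\mathbb R$ and $\tau_0<\dots<\tau_M$ with gaps at least $\delta$, there is an FNN of width $CN$ and depth $CL$, continuous in $(\tau,y)$, that equals $y_k$ on $[\tau_k,\tau_{k+1}-\delta]$ for each $k$.*

The third rounds all but $m$ coordinates of an $m$-dimensional polyhedron.

**Proposition 2.5.** *Let $Y\subseteq\mathbb R^n$ be a finite union of convex hulls of at most $m+1$ points. There are continuous maps $z:Y\to\mathbb R^n$ and $w:Y\to[0,1]^n$ such that $\|z(p)-p\|_\infty\le1$, $\sum_iw_i(p)\le m$, and $w_i(p)=1$ whenever $z_i(p)\notin\mathbb Z$.*

*Proof of the upper bound in Theorem 1.1.* Set $m=N^2L$ and $K=\lceil(N^2L^2\log 2N)^{1/d}\rceil\le N^3L^2$. Take a finite open cover $\{U_\alpha\}$ of $F$ with multiplicity at most $m+1$ and diameters at most $u_m(F)+K^{-s}$. Choose $f_\alpha\in U_\alpha$ and a partition of unity $\{\lambda_\alpha\}$ subordinate to the cover. Then
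$$\bar f:=\sum_\alpha\lambda_\alpha(f)f_\alpha\in C^s_u\qquad\text{and}\qquad\|\bar f-f\|_\infty\le u_m(F)+K^{-s}.$$

Pad $K^sa(\bar f)$ with $s$ zeros. This vector is continuous in $f$ and lies in a fixed set $Y\subseteq\mathbb R^{n+s}$ as in Proposition 2.5. That proposition gives a rounded vector $z(f)$ and marks $w'(f)$. By Proposition 2.3(1),
$$|\Delta^sz_i|\le Q:=\lceil C_0\rceil+2^s.$$
The marks $w_i=\max\{w'_i,\dots,w'_{i+s}\}$ have sum at most $(s+1)m$, and $w_i=1$ whenever $\Delta^sz_i\notin\mathbb Z$.

Theorem 2.1 now gives an FNN, continuous in $f$, that maps $j$ to $y_j:=K^{-s}z_j$. Since $\|y-a(\bar f)\|_\infty\le K^{-s}$, Proposition 2.3(2) gives $\|\mathcal Sy-\bar f\|_\infty\le CK^{-s}$. Proposition 2.3(3) completes the proof. $\square$

*Proof of Theorem 1.3(1).* Set $\lambda=\log (2NL)$ and $K=\lceil(\nu/\lambda)^{1/d}\rceil\le N^2L^2$, and apply Proposition 2.3.

If $\nu/\lambda\le N^2L$, then $n\le CN^2L$. Store $y_j(t)=a_j(f_t)$ directly by Proposition 2.4, with $\tau_j=j$ and $\delta=1$.

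Otherwise $n\le C\nu/\lambda$. Take $k=\min\{m,\lfloor\gamma^2\rfloor\}$ and $\varepsilon=K^{-s}/C_0$. Then $r\le4N^2L^2/\nu$ and $\ell\le C\lambda$, so $r\ell\le CL$ and $nr\ell\le CN^2L^2$. Apply Theorem 2.2 to the functions $a_j(f_t)/C_0$, and put $y_j(t)=C_0\psi_t(j)$.

In both cases $y_j$ is $2C_0\gamma$-Lipschitz and within $K^{-s}$ of $a_j(f_t)$. By Proposition 2.3, $\phi_t=\mathcal Sy(t)$ has all the required properties. $\square$

### 2.3 Optimality

*Proof of the lower bound in Theorem 1.1.* Let $\theta:F\to\mathbb R^W$ be continuous with error $e$, and let $\eta>0$. The compact set $\theta(F)$ has arbitrarily fine finite open covers of multiplicity at most $W+1$. Choose one so fine that $\phi_\theta$ varies by at most $\eta$ on each member. The preimages cover $F$ and have diameter at most $2e+\eta$. $\square$

*Proof of Corollary 1.2.* Part 1 is the case $u_{N^2L}(F)=0$. In part 2, sufficiency follows from $(N^2L)^2\ge N^2L^2\log 2N$. For necessity, take $N=1$. The lower bound gives $u_{(d+3)C^3L}(F)\le2CL^{-2s/d}$ for all $L$, and $u_m(F)$ is nonincreasing in $m$. $\square$

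We use the following bumps. Fix a smooth function $g\ge 0$ in $C^s_u$, supported in $(0,1)^d$, with maximum $c_0>0$. For $K\in\mathbb N^+$, let $g_1,\dots,g_{K^d}$ be the functions $K^{-s}g(Kx-\beta)$ with $\beta\in\{0,\dots,K-1\}^d$. They have disjoint supports, and $g_j$ attains its maximum $\kappa:=c_0K^{-s}\le1$ at a point $x_j$. Every sum $\sum_jc_jg_j$ with $|c_j|\le1$ lies in $C^s_u$.

Take $K=\lceil(W+1)^{1/d}\rceil$. The sums over $W+1$ of these bumps form a cube $F$ of dimension $W+1$. Lebesgue's covering theorem [8] gives $u_W(F)=2\kappa$, so $E(F;N,L)\ge c(N^2L)^{-s/d}$. Hence the dimension threshold in Corollary 1.2 has the right order.

Next, [10, Theorem 2.4] and the VC-dimension bound of [2] give a function $f\in C^s_u$ with
$$\inf_\theta\|\phi_\theta-f\|_\infty\ge c\big(N^2L^2\log (2NL)\big)^{-s/d}.\tag{2.1}$$
So the second term in Theorem 1.1 is optimal up to a logarithm, and up to a constant if $L$ is bounded by a fixed power of $N$.

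For stability we need Warren's bound in the form of [1, Theorem 8.3]. It states that $p$ polynomials $P_i$ of degree at most $D\ge1$ in $V\le p$ variables produce at most $2(2epD/V)^V$ patterns $(\mathbb 1_{\{P_i>0\}})_{i\le p}$. Together with the trivial bound $2^p$, this shows that, for all $p,V\ge1$, the number of patterns is at most
$$(12pD)^V.\tag{2.2}$$

*Proof of Theorem 1.3(2).* If $\gamma^2\ge m$, use a constant family and (2.1). Assume $\gamma^2<m\le L$. Set
$$K=\big\lceil\big(C_1\nu\log (2NL)\big)^{1/d}\big\rceil,\qquad n=K^d,$$
where $C_1=C_1(d)\ge1$ will be chosen large. For $A\in\{-1,1\}^{n\times m}$ with rows $A_j$, define
$$f^A_t=\sum_{j=1}^n\sin\Big(\frac{\langle A_j,t\rangle}{\kappa\sqrt m}\Big)g_j .$$
This is a Lipschitz family. Call $A$ *good* if the family has $\gamma$-stable approximants of width $N$ and depth $L$ with error at most $\kappa/8$. It suffices to show that some $A$ is not good.

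**Step 1: The derivative of a stable approximant is correlated with $A$.**

Let $A$ be good, with approximants $\phi_t$. For $\omega\in[-1,1]^m$, put
$$\Phi_j(\omega)=\phi_{\kappa\omega}(x_j)/\kappa,\qquad U_j(\omega)=\langle A_j,\omega\rangle/\sqrt m.$$
Then $\Phi_j$ is $\gamma$-Lipschitz and $|\Phi_j-\sin U_j|\le1/8$.

Let $\omega$ be uniformly distributed. Then $\mathbb EU_j^2=1/3$ and $\mathbb EU_j^4\le1/3$. Since $x\sin x\ge x^2-x^4/6$,
$$\mathbb E[U_j\Phi_j]\ge\frac13-\frac1{18}-\frac1{8\sqrt3}>\frac15 .$$
By Rademacher's theorem, $B_{jk}(\omega):=\frac12(1-\omega_k^2)\,\partial_k\Phi_j(\omega)$ is defined almost everywhere. Integration by parts gives $\mathbb EB_{jk}=\mathbb E[\omega_k\Phi_j]$. Hence, on a set of positive measure,
$$\sum_{j,k}A_{jk}B_{jk}\ge\frac{n\sqrt m}5\qquad\text{and}\qquad\|B_j\|_2\le\frac\gamma2\quad\text{for every row }B_j.\tag{2.3}$$

**Step 2: The derivative lies in a set that does not depend on $A$.**

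Once the activation patterns of the first $l-1$ layers at $x_1,\dots,x_n$ are fixed, the $nN$ inputs to layer $l$ are polynomials in $\theta$ of degree at most $l$. Apply (2.2) layer by layer, as in [2]. We obtain a set $\mathcal P$ of at most $(12nNL)^{WL}$ polynomial maps $\mathbb R^W\to\mathbb R^n$ of degree at most $L+1$, whose images together contain every vector $(\phi_\theta(x_j))_{j\le n}$.

Let $\mathcal J$ be the set of $n\times m$ matrices with columns
$$\rho_k\big(P(\theta_k)-P(\theta_0)\big),\qquad k=1,\dots,m,$$
where $P\in\mathcal P$, $\theta_0,\dots,\theta_m\in\mathbb R^W$, and $\rho_1,\dots,\rho_m\in\mathbb R$. The same map $P$ is used in all columns. We claim that $B(\omega)$ lies in the closure of $\mathcal J$ for almost every $\omega$.

The closed sets $E_P=\Phi^{-1}\big(\overline{P(\mathbb R^W)}\big)$ cover $[-1,1]^m$. The points of $E_P$ that are isolated in $E_P$ along the $k$-th coordinate direction form a Borel set. This set meets each line in that direction in countably many points, so it is null by Fubini's theorem.

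Thus almost every $\omega$ lies in some $E_P$ and is a limit of other points of $E_P$ along every coordinate direction. Difference quotients through these points converge to $\partial_k\Phi(\omega)$. Approximating the values of $\Phi$ in these quotients by values of $P$ proves the claim.

**Step 3: Count the rounded derivatives.**

Set $h=1/(20\sqrt m)$. Let $\mathcal R$ be the set of entrywise roundings $h\lfloor B'/h\rfloor$ of those $B'\in\mathcal J$ whose entries lie in $[-\gamma,\gamma]$.

For fixed $P$, the rounding is determined by the pattern of the polynomials $ih-B'_{jk}$ with $i\in\mathbb Z$ and $|i|\le\gamma/h+1$. There are at most $43nL^2$ of them. They have degree at most $3L$ in $(m+1)W+m\le3WL$ variables. By (2.2),
$$\ln|\mathcal R|\le CN^2L^2\log(2nNL).\tag{2.4}$$

If $A$ is good, choose $\omega$ satisfying (2.3) and the claim of Step 2. Approximate $B(\omega)$ within $h$ entrywise by a matrix in $\mathcal J$, and round that matrix. The result $B''\in\mathcal R$ is within $2h$ of $B(\omega)$ entrywise, so
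$$\sum_{j,k}A_{jk}B''_{jk}\ge\frac{n\sqrt m}{10}\qquad\text{and}\qquad\sum_{j,k}(B''_{jk})^2\le n\gamma^2.\tag{2.5}$$

**Step 4: Choose $A$ at random.**

For fixed $B''$ and uniformly random $A$, Hoeffding's inequality bounds the probability of (2.5) by
$$\exp\Big(-\frac{nm}{200\gamma^2}\Big)\le\exp\Big(-\frac{C_1}{200}N^2L^2\log (2NL)\Big).$$
Also $\log(2nNL)\le C(1+\log C_1)\log (2NL)$. For large $C_1$, (2.4) and a union bound over $\mathcal R$ show that some $A$ is not good. $\square$

## 3 Proof of Theorem 2.1

A fractional digit prevents a decoder from reading the later digits, but it does not affect the earlier ones. So we restart the decoder after every fractional digit. The restart positions move continuously with the data, and a query can fail only while a restart relevant to it is crossing an integer. This is a one-dimensional trifling region, however many digits are changing. A median of five shifted copies removes it.

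Set $\rho=\lceil\log_R2N\rceil$, $b=\rho L$, and $X_n=0$. Define the *state*
$$S_i=(z_i,\dots,z_{i+s-1},X_i).$$

**Lemma 3.1.** *There is an FNN of width $CN$ and depth $CL$, continuous in $z$, that maps $(S_i,j-i)$ to $S_j$ whenever $0\le i\le j<n$, $j-i\le b$, and $v_i,\dots,v_{j-1}\in\mathbb Z$.*

*Proof.* The relations $\Delta^sz_i=v_i$ and $X_{i+1}=R(X_i-v_i)$ give $S_{i+1}=TS_i+v_i\mathbf e$ for a fixed matrix $T$ and a fixed vector $\mathbf e$. Since $|X_i|\le QR/(R-1)=R/4$, we have
$$\Big|X_i-\sum_{k=0}^{p-1}v_{i+k}R^{-k}\Big|\le\tfrac14R^{1-p}\qquad\text{for }1\le p\le n-i.$$

Distinct integer strings in $[-Q,Q]^p$ give distinct sums in $R^{1-p}\mathbb Z$. They therefore confine $X_i$ to disjoint closed intervals. Interpolating between these intervals, we obtain a fixed continuous piecewise linear map $G_p$, with at most $2R^p$ breakpoints, such that
$$S_{i+p}=T^pS_i+G_p(X_i)\qquad\text{if }v_i,\dots,v_{i+p-1}\in\mathbb Z.$$

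Put $G_0=0$ and $H=\max_{i\le n,\,p\le\rho}\|T^pS_i+G_p(X_i)\|_\infty$, which is continuous in $z$. Writing $X$ for the last entry of $S$, consider the map
$$(S,q)\mapsto\Big(\sum_{p=0}^\rho\Gamma_H\big(T^pS+G_p(X),\,|p-\min\{q,\rho\}|\big),\ q-\min\{q,\rho\}\Big).$$
It has bounded depth and width at most $CR^\rho\le CN$. On the inputs in the lemma, it advances the state by $\min\{q,\rho\}$ steps. Compose it $L$ times. $\square$

*Proof of Theorem 2.1.*

**Step 1: Choose the restarts.** For $x\ge-\frac12$, define
$$\Lambda(x)=\int_{-1/2}^x\Big(\frac1b+2\sum_{i=0}^{n-1}w_i\mathbb 1_{[i,i+1)}(y)\Big)\,dy.$$
Let $M=\lceil(n+1)/b+2N^2L\rceil\le CN^2L$, and set $\tau_k=\Lambda^{-1}(k)$ for $0\le k\le M$. The slope of $\Lambda$ lies in $[1/b,3]$. So the $\tau_k$ are continuous in $w$, and:

- (a) $\tau_0=-\frac12$ and $\tau_M\ge n$;
- (b) $\frac13\le\tau_{k+1}-\tau_k\le b$;
- (c) if $w_i=1$, then some $\tau_k$ lies in $(i,i+\frac12]$.

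**Step 2: Build five copies.** Set $\delta=1/12$. Let $\widetilde S(x)=(i,S_i)$ for $x\in[i-1+\delta,i]$ and $0\le i<n$. Extend $\widetilde S$ linearly between these intervals and constantly beyond them. It is jointly continuous in $x$ and $z$.

For each $c\in\{0,1,2,3,4\}$, apply Proposition 2.4 entrywise, with thresholds $\tau_k+c\delta$ and values $\widetilde S(\tau_k+c\delta)$. On input $j$, copy $c$ reads a pair $(i,S)$ from this table and passes $(S,j-i)$ to the network of Lemma 3.1.

**Step 3: Show that at least three copies are correct.** Fix $j$. Let $k(c)$ be the largest $k$ with $\tau_k+c\delta<j+\delta$. By (a), it exists and is less than $M$. Put $x=\tau_{k(c)}+c\delta$, and suppose that
$$x\notin\mathbb Z+(0,\delta).\tag{3.1}$$

Then $x\le j\le(\tau_{k(c)+1}+c\delta)-\delta$. So the table returns $(i,S_i)$ with $i=\lceil x\rceil\in\{0,\dots,j\}$, and $j-i\le b$ by (b). If $v_{i'}\notin\mathbb Z$ for some $i\le i'<j$, then (c) gives a $k$ with
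$$x\le i'<\tau_k+c\delta\le i'+\tfrac56<j,$$
contradicting the maximality of $k(c)$. Hence Lemma 3.1 applies, and copy $c$ returns $S_j$.

By (b), the interval $[j-3\delta,j+\delta)$ contains at most one $\tau_k$. So $k(c)$ takes at most two values as $c$ varies. For each fixed $k$, at most one $c$ has $\tau_k+c\delta\in\mathbb Z+(0,\delta)$. Thus (3.1) fails for at most two copies. The entrywise median of the five outputs is therefore $S_j$, which contains $z_j$ and $X_j$. $\square$

## 4 Proof of Theorem 2.2

### 4.1 Proof sketch

We replace each $a_j$ by a piecewise affine function of $t$ whose gradients have at most $r$ nonzero entries. For the current $t$, the network stores only the active affine piece of each function, which takes $\mathcal O(r\ell)$ bits. These bits must be rewritten when $t$ crosses a wall between two pieces. The following lemma lets us shift the functions so that at most $m$ of them are being rewritten at once. Their values are supplied separately.

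**Lemma 4.1.** *Let $\mathcal W\subseteq\mathbb R^m$ be a finite union of affine hyperplanes. For almost every $\xi\in\mathbb R^m$, there is $\eta>0$ such that each $t\in[-1,1]^m$ satisfies $\operatorname{dist}(t+j\xi,\mathcal W)<2\eta$ for at most $m$ indices $j\in\{0,\dots,n-1\}$.*

*Proof.* We may assume $n>m$. Suppose that, for $m+1$ distinct indices $j$, the point $t+j\xi$ lies on one of the hyperplanes, say $\langle h_j,t+j\xi\rangle=c_j$ with $h_j\ne0$. Take a minimal linearly dependent subfamily $(h_j)_{j\in I}$. Its relation $\sum_{j\in I}\mu_jh_j=0$ is unique up to scaling, all $\mu_j$ are nonzero, and $|I|\ge2$.

The vector $(j\mu_j)_{j\in I}$ is not a multiple of $(\mu_j)_{j\in I}$, so $\sum_{j\in I}j\mu_jh_j\ne0$. But
$$\Big\langle\sum_{j\in I}j\mu_jh_j,\ \xi\Big\rangle=\sum_{j\in I}\mu_jc_j.$$
Thus $\xi$ lies on one of finitely many hyperplanes. For any other $\xi$, the $(m+1)$-th smallest of the distances is a positive continuous function of $t$. Let $2\eta$ be its minimum on the cube. $\square$

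### 4.2 Constructive proof

**Step 1: Choose the gradients.**

Split the $m$ coordinates into $r$ blocks of size at most $k$. Let $\mathcal G$ consist of all $g\in(\frac1m\mathbb Z)^m$ with $\|g\|_2\le2\sqrt k$ and at most one nonzero entry in each block. Then
$$\|t\|_2\le\max_{g\in\mathcal G}\langle g,t\rangle\le2\sqrt k\,\|t\|_2\qquad\text{for }t\in\mathbb R^m.\tag{4.1}$$

For the first inequality, let $t\neq0$, and let $t'$ keep one entry of largest magnitude from each block of $t$. The vector $\sqrt k\,t'/\|t'\|_2$ has inner product $\sqrt k\|t'\|_2\ge\|t\|_2$ with $t$. Round its nonzero entries away from zero to multiples of $1/m$. This does not decrease the inner product, and it increases the norm by at most $1$.

**Step 2: Construct piecewise affine approximants.**

Let $\mathcal V\subseteq[-1,1]^m$ be a finite $\varepsilon/(9\sqrt k)$-net. By (4.1), the McShane-type envelope
$$\min_{p\in\mathcal V}\ \max_{g\in\mathcal G}\big(a_j(p)-\langle g,p\rangle+\langle g,t\rangle\big)$$
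lies between $a_j(t)$ and $a_j(t)+\varepsilon/3$ on the cube. Round each constant $a_j(p)-\langle g,p\rangle$ to a nearest multiple of $\varepsilon/3$, and call the resulting function $F_j$. It is $2\sqrt k$-Lipschitz on $\mathbb R^m$ and within $2\varepsilon/3$ of $a_j$ on the cube.

Consider all the affine functions $\alpha+\langle g,\cdot\rangle$ occurring in $F_0,\dots,F_{n-1}$. Let $\mathcal W$ be the union of the hyperplanes on which two of them with different gradients agree. On each component of $\mathbb R^m\setminus\mathcal W$ their order is fixed, so each $F_j$ equals one of them.

Choose $\xi$ and $\eta$ by Lemma 4.1, with $2\sqrt k\,n\|\xi\|_2\le\varepsilon/3$, and set
$$y_j(t)=F_j(t+j\xi),\qquad \delta_j(t)=\operatorname{dist}(t+j\xi,\mathcal W).$$
Then $y_j$ is $2\sqrt k$-Lipschitz and within $\varepsilon$ of $a_j$. It remains to construct $\psi_t$ with $\psi_t(j)=y_j(t)$ exactly.

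**Step 3: Store the active pieces.**

An affine piece is described by $2r+1$ integers: the number $3\alpha/\varepsilon$ and, for each block, an index $i$ together with $mg_i$. Since $|\alpha|\le4m$, they all have magnitude less than $2^{q-1}$ for some integer $q\le C\ell$. Add $2^{q-1}$ to each and write it with $q$ bits. The description has length $D=(2r+1)q$, where $D\le CL$ and $nD\le CN^2L^2$.

If $\delta_j(t)>0$, let $b_{j,0}(t),\dots,b_{j,D-1}(t)$ be the bits of the piece of $F_j$ at $t+j\xi$. Otherwise let them be zero. We switch these bits on one at a time. With $p_j=(D+1)\min\{1,\delta_j/\eta\}$, define
$$v_{jD+e}=b_{j,e}\min\{1,\sigma(p_j-e)\},\qquad w_{jD+e}=\sigma\big(1-\operatorname{dist}(p_j,[e,e+1])\big)$$
for $0\le e<D$. The bits are locally constant where $\delta_j>0$, and their factors tend to zero as $\delta_j\to0$. So $v$ and $w$ are continuous in $t$.

Every fractional digit has mark $1$. If $\delta_j\ge\eta$, the digits belonging to $j$ equal the bits and their marks vanish. Otherwise at most three of their marks are nonzero. Hence $\sum_iw_i\le3m\le3L$.

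Apply Theorem 2.1 with $s=Q=1$ to the partial sums of $v$. This gives an FNN, continuous in $t$, that maps $j$ to
$$X_{jD}(t)=\sum_{i\ge jD}v_i(t)\,5^{jD-i}.$$

**Step 4: Evaluate the stored piece.**

If the leading digit of such a number $X$ is $0$ or $1$, that digit equals $b=\sigma(2X-\frac12)-\sigma(2X-\frac32)$. The number $5(X-b)$ encodes the remaining digits. Thus bits can be read in order with bounded width and bounded depth per bit.

First read $\alpha$ into an accumulator. Then, for each block, read its index $I$ and compute
$$x=\sum_{i\text{ in the block}}\Gamma_2\big(t_i+j\xi_i,\,|I-i|\big)=t_I+j\xi_I,$$
one term at a time. Here $j$ is an input, $\xi_i$ is a weight, and $t_i$ is a bias. Next read the bits $b_0,\dots,b_{q-1}$ of the coefficient, and add to the accumulator
$$\frac1m\Big(\sum_{e=0}^{q-1}2^e\,\Gamma_2(x,1-b_e)-2^{q-1}x\Big)=g_Ix.$$

This defines an FNN $\chi_t(X,j)$ of bounded width and depth at most $C(D+m)\le CL$, continuous in $t$. It satisfies
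$$\chi_t(X_{jD}(t),j)=y_j(t)\qquad\text{whenever }\delta_j(t)\ge\eta.$$

**Step 5: Repair the remaining values.**

The residual $e_j(t)=y_j(t)-\chi_t(X_{jD}(t),j)$ is continuous in $t$ and vanishes when $\delta_j(t)\ge\eta$. Put
$$H=1+2\max_j|e_j|,\qquad z_j=e_j/H,\qquad w'_j=\min\{1,\sigma(2-\delta_j/\eta)\},$$
and $z_n=w'_n=0$. Then $|\Delta z_j|\le1$. The marks $\max\{w'_j,w'_{j+1}\}$ have sum at most $2m$, and they equal $1$ whenever $\Delta z_j\ne0$.

A second application of Theorem 2.1, followed by multiplication by the weight $H$, gives an FNN that is continuous in $t$ and maps $j$ to $e_j(t)$. Adding it to the network of Steps 3 and 4 yields $\psi_t(j)=y_j(t)$. $\square$

## 5 Proofs of the propositions in Section 2.2

### 5.1 Proof of Proposition 2.3 for sampling and synthesis

Stability requires the output to depend only on the values of $\psi$ at integers. We arrange this by treating the grid points one residue class at a time, as in [14].

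**Step 1: Sampling.** Reflection of order $s$ in each variable, followed by a smooth cutoff, gives the standard linear extension $f\mapsto\tilde f$. It is bounded in both the uniform and the $C^s$ norms, and $\tilde f$ is supported in $(-1,2)^d$. For $\beta\in\{-K,\dots,2K+s-1\}^d$, set
$$\iota(\beta)=\sum_{l=1}^d(\beta_l+K)(3K+s)^{l-1},\qquad a_{\iota(\beta)}(f)=\tilde f(\beta/K).$$

Along each grid line in the first direction, $\tilde f$ vanishes at the last $s$ points and at the $s$ points preceding the first one. So any $s+1$ consecutive entries of $a(f)$ are either all zero or are samples of $\tilde f$ with spacing $1/K$ along one line. This proves part 1.

**Step 2: Synthesis.** Given a sequence $(c_i)$, interpolate it on $[i,i+1]$ by the polynomial through the nodes $i,\dots,i+s$. The result has the form $\sum_ic_i\zeta(x-i)$. Here $\zeta$ is continuous, is piecewise polynomial with integer knots, and vanishes outside $(-s,1)$. Put $Z(u)=\prod_l\zeta(u_l)$. The scheme reproduces polynomials of degree less than $s$, so Taylor's theorem gives
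$$\Big|\sum_\beta a_{\iota(\beta)}(f)\,Z(Kx-\beta)-f(x)\Big|\le CK^{-s}\qquad\text{for }x\in[0,1]^d.\tag{5.1}$$

On $[-s,1]^d$, the function $Z$ is a fixed polynomial in the variables $\sigma(u_l-i)$, $-s\le i\le0$. The construction in [10, Lemma 5.1] implements a piecewise linear interpolant of $x^2$ on $[0,1]$ with width $3(N+1)$, depth $L'$, and error at most $(N+1)^{-L'}$. This interpolant is $2$-Lipschitz.

Since $K\le(N+1)^{5L}$, we may take $L'=5sL$. Rescaling and polarization then give an approximate product on any fixed bounded set, with error $CK^{-s}$ and Lipschitz constant $C$. A bounded number of these products gives an FNN $\Pi_0(y,u)$ of width $CN$ and depth $CL$. For $|y|\le C_0+1$ and $u\in[-s,1]^d$, it is within $CK^{-s}$ of $yZ(u)$ and is $C$-Lipschitz in $y$.

Let $\pi(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus(-s,1))\}$ and $D(u)=C'\min_l\pi(u_l)$. Choose $C'=C'(s,d)$ so that $|yZ(u)|\le D(u)$ for $|y|\le C_0+1$. Define
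$$\Pi(y,u)=\operatorname{mid}\big(-D(u),\Pi_0(y,u),D(u)\big),\qquad \mathcal Sy(x)=\sum_\beta\Pi(y_{\iota(\beta)},Kx-\beta).$$
The function $\Pi$ keeps both bounds of $\Pi_0$ and vanishes for $u\notin(-s,1)^d$. At each $x$, at most $(s+1)^d$ indices $\beta$ have $Kx-\beta$ in this box. Together with (5.1), this proves part 2.

**Step 3: Implementation.** Let $p=s+2$. Let $\pi_1,\pi_2$ be the continuous $p$-periodic piecewise linear functions with integer knots such that $\pi_1(x)=x$ on $[-s,1]$ and $\pi_2=\pi$ on $[-s,2]$. Both are linear combinations of the $p$ functions $\sigma(1-\operatorname{dist}(x-i,p\mathbb Z))$.

On an interval of length $\mathcal O(K)$, the function $\operatorname{dist}(\cdot,p\mathbb Z)$ is a rescaled composition of $\mathcal O(L)$ sawtooth functions with $N+1$ teeth each. So $\pi_1$ and $\pi_2$ have width $CN$ and depth $CL$ there.

For each $\alpha\in\{0,\dots,p-1\}^d$, compute
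$$u_l=\pi_1(Kx_l-\alpha_l),\qquad\beta=Kx-u,\qquad D_\alpha=C'\min_l\pi_2(Kx_l-\alpha_l),$$
and then
$$\operatorname{mid}\big(-D_\alpha,\ \Pi_0(\psi(\iota(\beta)),u),\ D_\alpha\big).\tag{5.2}$$

If $D_\alpha>0$, then $\beta$ is the unique integer vector congruent to $\alpha$ modulo $p$ with $Kx-\beta\in(-s,1)^d$, and (5.2) is its term in $\mathcal Sy(x)$. If $D_\alpha=0$, then (5.2) and all terms of this residue class vanish. Summing over $\alpha$ proves part 3. $\square$

### 5.2 Proof of Proposition 2.4 for movable thresholds

Append thresholds with spacing $\delta$ and zero values so that $M=N^2L$. Put $h(x)=(\sigma(x+\delta)-\sigma(x))/\delta$ and $H=\max_k|y_k|$. If $x\in[\tau_k,\tau_{k+1}-\delta]$, then $h(x-\tau_i)=\mathbb 1_{\{i\le k\}}$.

To treat the first $N^2$ intervals, compute
$$\chi_i=h(x-\tau_{iN})-h(x-\tau_{(i+1)N}),\qquad T_e=\sum_{i=0}^{N-1}\chi_i\tau_{iN+e},\qquad Y_e=\sum_{i=0}^{N-1}\chi_iy_{iN+e},$$
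where $0\le e\le N$ for $T_e$ and $0\le e<N$ for $Y_e$. Then compute
$$\sum_{e=0}^{N-1}\Gamma_H\big(Y_e,\ 1-h(x-T_e)+h(x-T_{e+1})\big).$$

If $k=iN+e<N^2$, then $\chi_i=1$ is the only nonzero indicator and only gate $e$ is open, so the sum is $y_k$. If $k\ge N^2$, all $\chi_i$ vanish and the sum is $0$.

This block has width $CN$ and bounded depth, and it is continuous in $(\tau,y)$. Use one such block for each of the $L$ groups of $N^2$ intervals, and add the outputs in an accumulator. $\square$

### 5.3 Proof of Proposition 2.5 for rounding

If $n\le m$, take $z(p)=p$ and $w_i=1$. Otherwise, the projection of $Y$ onto any $m+1$ coordinates has measure zero. So, for almost every $\xi\in(0,1)^n$, no $p\in Y$ has $p_i-\xi_i\in\mathbb Z$ for $m+1$ indices $i$. Fix such a $\xi$. By compactness, there is $\eta\in(0,\frac12)$ such that each $p\in Y$ has $\operatorname{dist}(p_i-\xi_i,\mathbb Z)<2\eta$ for at most $m$ indices.

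Let $\chi$ be the continuous function that equals $\lceil\cdot\rceil$ outside $\mathbb Z+(0,\eta)$ and is linear on each of these intervals. Then $x\le\chi(x)\le x+1$. The maps
$$z_i(p)=\chi(p_i-\xi_i),\qquad w_i(p)=\min\big\{1,\ \sigma\big(2-\operatorname{dist}(p_i-\xi_i,\mathbb Z)/\eta\big)\big\}$$
have the required properties. $\square$

## 6 Conclusions

Super-convergent ReLU FNNs can follow a compact family of smooth targets with continuous weights, at every width and depth, exactly when its Urysohn widths are $\mathcal O(m^{-2s/d})$. At a given size, they can do so for every family whose dimension is at most a constant fraction of the number of weights. Stability is more expensive. For $m\le L$ parameters, a Lipschitz constant of order $\gamma$ reduces the effective number of coefficients from $N^2L^2$ to $N^2L^2\min\{1,\gamma^2/m\}$, up to logarithmic factors.

The constructions use unrestricted real weights, and the constants in $s$ and $d$ have not been optimized. Two questions remain open: the exact logarithmic factor in Theorem 1.3, and the optimal dependence on a growing $\gamma$ when $m>L$.
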